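# Dendrogram-based reconstruction of bounded densities on connected domains in dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point clouds of different sizes, such as the lesions of different cancer patients, can be compared through their average linkage dendrograms. The dendrogram of $n$ points retains only a tree shape and $n-1$ heights, so it may confuse clouds of different origin. We prove that, for a large class of distributions, it loses nothing at the population level. Let $d\ge2$, and consider a bounded density on $\mathbb R^d$ whose positivity set is open and connected. The laws of the unlabelled dendrograms of its independent samples, over all large sample sizes, determine it up to isometry among all probability measures on $\mathbb R^d$. No continuity, analyticity or genericity is assumed. Connectedness can be dropped if the density has bounded support and equals a positive constant on a set of positive volume. The statement fails for general measures: two non-congruent distributions on curves in $\mathbb R^9$ have the same dendrogram law at every sample size.

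## 1. Introduction

Imaging describes a patient with metastatic cancer by a point cloud, with one vector of texture features for each lesion. Since the number of lesions varies, these clouds are hard to compare directly. Cavinato et al. [1] replace each cloud by its unlabelled average linkage dendrogram, and stratify patients with a pruned version of the edit distance of Pegoraro [2]. They show that the pruned distance is a metric and that, under single linkage, close clouds have dendrograms that are close in edit distance.

Stratification also needs a converse, because no distance between trees can recover a difference that the trees have erased. For a single cloud the converse is false. A cloud of $n$ points in $\mathbb R^d$ has about $dn$ degrees of freedom, and its dendrogram has $n-1$. A subtype, however, is naturally modelled as a distribution from which lesions are drawn, as in the simulation study of [1]. The relevant question is then whether the *laws* of the dendrograms determine that distribution. For full distance matrices this is Gromov's reconstruction theorem [3].

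In this work we prove a reconstruction theorem in which dendrograms replace distance matrices. It holds in every dimension $d\ge2$ and covers all bounded densities on connected open sets, however irregular. We also show that it cannot hold for arbitrary measures, and that no fixed finite range of sample sizes suffices.

## 2. Results

### 2.1. Setting: random dendrograms

Throughout, $d\ge2$. Consider a cloud $x\in(\mathbb R^d)^k$ with weights $w\in(0,\infty)^k$. Write $w_I=\sum_{i\in I}w_i$ and $|w|=\sum_iw_i$. *Average linkage* starts from singletons and repeatedly merges the two clusters that minimize
$$D_w(I,J)=\frac1{w_Iw_J}\sum_{i\in I,\,j\in J}w_iw_j|x_i-x_j|.$$
The minimum is the height of the merge, and heights never decrease. Ties are broken lexicographically by the smallest indices of the clusters.

As in [4], we record the dendrogram as the matrix $T_w(x)$ of heights at which pairs of points join. Its restriction to a cluster is the dendrogram of that cluster. Two quantities can always be read from it:
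$$\operatorname{sep}(x):=\min_{i<j}|x_i-x_j|=\min_{i<j}T_w(x)_{ij},\qquad E_w(x):=\sum_{i<j}w_iw_j|x_i-x_j|=\sum_{i<j}w_iw_jT_w(x)_{ij}.\tag{1}$$
The second identity follows by grouping pairs according to the merge that joins them.

**Definition 1.** For a probability measure $\nu$ on $\mathbb R^d$, let $\mathcal D_n(\nu)$ be the law of the dendrogram of $n$ independent $\nu$-distributed points, with unit weights, up to permutation of the leaves. Two measures are *congruent* if an isometry of $\mathbb R^d$ maps one to the other.

### 2.2. Characterization of distributions

Congruent measures have the same dendrogram laws. Our main result is a converse.

**Theorem 1.** *Let $d\ge2$, and let $\nu$ have a bounded density $f$ on $\mathbb R^d$ satisfying one of the following conditions:*

*(a) the set $\{f>0\}$ is open and connected;*

*(b) the set $\{f>0\}$ is bounded, and $f$ equals a positive constant on a set of positive volume.*

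*If $\nu'$ is any Borel probability measure on $\mathbb R^d$ with $\mathcal D_n(\nu')=\mathcal D_n(\nu)$ for all sufficiently large $n$, then $\nu'$ is congruent to $\nu$.*

Condition (a) includes all log-concave densities and all finite mixtures of nondegenerate Gaussians. Condition (b) includes histograms, and the uniform distribution on any bounded measurable set of positive volume.

The next two results mark the limits of such a statement.

**Theorem 2.** *There are non-congruent probability measures $\nu_+,\nu_-$ on $\mathbb R^9$, each supported on four closed curves, such that $\mathcal D_n(\nu_+)=\mathcal D_n(\nu_-)$ for every $n$.*

**Proposition 1.** *For all $d,N\ge2$ there are two non-congruent bounded densities on $\mathbb R^d$, both satisfying (a), whose dendrogram laws agree for all $n\le N$.*

For stratification, call a metric on unlabelled dendrograms *regular* if it depends continuously on the heights within each tree shape. The edit distance is regular. So is the pruned distance of [1] with its Beta weights, since pruning at level $\varepsilon$ is continuous unless a height equals $\varepsilon$.

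**Corollary 1.** *Let $\nu$ be as in Theorem 1 and let $\nu'$ be atomless. Form two cohorts of independent patients, with lesions drawn independently from $\nu$ and $\nu'$ respectively. Let the number of lesions have a common law on $\{2,3,\dots\}$ that charges all large integers. For any regular metric, the bounded-Lipschitz distance between the two empirical distributions of dendrograms converges almost surely as the cohorts grow. The limit is zero exactly when $\nu$ and $\nu'$ are congruent.*

#### 2.2.1. Comparison with state-of-the-art results

The law $\mathcal D_2$ is the distribution of distances. It determines generic finite clouds, as shown by Boutin and Kemper [5]. It does not determine convex plane sets or plane curves, by examples of Mallows and Clark [6] and of Mémoli and Needham [7]. Gromov's theorem [3] has no exceptions, but it uses all $\binom n2$ distances of a sample.

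Among topological summaries, the closest inverse theorem is due to Solomon, Wagner and Bendich [8]. They reconstruct a metric space from persistence diagrams of small subsets, each indexed by the subset that produced it, and they exploit the overlaps between subsets. Here there are no labels, and different dendrograms share no points. Gómez and Mémoli [9] study unindexed collections of diagrams, and Vishwanath et al. [10] study distributions that large-sample topological summaries fail to distinguish.

## 3. Discussion

Under the assumptions of Theorem 1, the tree representation of [1] identifies a subtype exactly as far as the distance matrices do. Theorem 2 shows that the two can differ for singular measures. In that example the distribution has two distant parts, each with a handedness, and dendrograms cannot tell whether the two handednesses agree.

Theorem 1 is an identifiability statement. It concerns laws, and hence cohorts, rather than individual patients. Its proof uses rare events and gives no useful sample size.

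We have not settled the case of bounded densities satisfying neither (a) nor (b). The proof also relies on the dependence of average linkage on cluster sizes, so it does not apply to single or complete linkage.

## 4. Methods

The proof of Theorem 1 has four steps. Tight groups of sample points act as weighted points (M1). Certain weighted dendrograms force their points into one rigid shape, which we call a frame (M2). The height at which a frame joins a second cloud is linear in the normalized weights of the frame, and varying these weights locates the whole second cloud (M3). The resulting identities imply congruence (M4). Proofs are given in the Appendix.

Let $G$ be the isometry group of $\mathbb R^d$. Its bi-invariant measure $dg$ is Lebesgue measure times the Haar probability on $O(d)$. For $H\ge0$,
$$\int H(x)\,dx=\int_{\{x_1=0\}}\int_GH(gx)\,dg\,dx.\tag{2}$$
We use two further standard facts.

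**(C)** If $\phi_1,\dots,\phi_k$ are bounded and one of them is integrable, then $x\mapsto\int_G\prod_i\phi_i(gx_i)\,dg$ is bounded, continuous and $G$-invariant. This follows from the continuity of translations in $L^1_{\rm loc}$.

**(R)** Let $q_1,\dots,q_s$ be distinct polynomials of the form $|x_i-x_j|^2$ or $|x_i-a|^2$. They are irreducible over $\mathbb R$, since $d\ge2$. By Kummer theory, the $2^s$ products $\prod_{i\in S}\sqrt{q_i}$ are linearly independent over the rational functions. By analyticity, a nontrivial combination is nonzero almost everywhere. In particular, ties occur only on a Lebesgue null set.

### 4.1. M1: Weighted clouds

From now on, $\nu$ has a bounded density $f$, and $\mathcal D_n(\nu)=\mathcal D_n(\nu')$ for $n\ge n_0$. We write $\mathbb N=\{1,2,\dots\}$.

**Proposition 2.** *The measure $\nu'$ has a bounded density $f'$. For every $m\in\mathbb N^k$ with $|m|\ge n_0$ and every Borel $\psi\ge0$,*
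$$\int\psi(T_m(x))\prod_if(x_i)^{m_i}\,dx=\int\psi(T_m(x))\prod_if'(x_i)^{m_i}\,dx.$$

We put $\Omega=\{f>0\}$. A prime marks the analogous object for $f'$.

### 4.2. M2: Rigid frames

For clouds of equal size, let $\operatorname{dist}(x,p)=\min_{g\in G}\max_i|gx_i-p_i|$.

**Definition 2.** A weight vector $w$ *pins* a cloud $p$ with $\operatorname{sep}(p)\ge1$ if, for some $c>0$,
$$E_w(x)\ge E_w(p)+c\operatorname{dist}(x,p)\quad\text{whenever }\operatorname{sep}(x)\ge1.$$
A subset of $\mathbb R^d$ is a *block* if no nonzero polynomial of degree at most three vanishes on it.

**Proposition 3.** *There is $c_d>0$ such that, for every large $\varrho$, some cloud $P$ in the closed ball of radius $\varrho+4$ about $0$ has the following properties. It satisfies $\operatorname{sep}(P)\ge1$, it contains at least $c_d\varrho^d$ disjoint blocks, and the weights that pin it form a nonempty open cone.*

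We call $A=rP=(a_1,\dots,a_k)$ a *frame of mesh $r$*. By (1), a weighted dendrogram can certify that its cloud is nearly congruent to $A$. The construction is a variant of Bennett's sequential deposition of spheres [11].

### 4.3. M3: Reading a cloud from a frame

For a second cloud $y\in(\mathbb R^d)^n$ with weights $m$, define $F(y)\in\mathbb R^k$ by
$$F_i(y)=\frac1{|m|}\sum_jm_j|y_j-a_i|.$$

**Proposition 4.** *If $A$ contains $n$ disjoint blocks and the positive reals $m_j$ are distinct, then $F$ is injective on a Borel set of full measure.*

The proof adapts the tangency argument used for identifiability on secant varieties [12].

For clouds $x$ and $y$, let $\chi(x,y)$ be the indicator of the following condition. Every merge of $T_m(y)$ has a height $t<r$, and both clusters merged there have weighted average distance greater than $t$ from every $x_i$. Put
$$C(x,y)=\int_G\prod_i1_\Omega(gx_i)\prod_jf(gy_j)^{m_j}\,dg.$$

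**Proposition 5.** *Let $A$ be a frame of mesh $r$ and diameter $\Lambda$ containing $n$ disjoint blocks. Let $m\in\mathbb N^n$ have distinct entries. Then $C(A,y)=C'(A,y)$ for almost every $y$ with $\chi(A,y)=1$ and $\min_iF_i(y)>3\Lambda$.*

### 4.4. M4: From correlations to congruence

**Proposition 6.** *Suppose that for every $\varepsilon>0$ there are a bounded open set $K$ with $\nu(K)>1-\varepsilon$ and a neighbourhood $\mathcal N$ of the identity in $G$ such that*
$$\int_{\mathcal N}\prod_{l=1}^qf(gz_l)\,dg\le\int_G\prod_{l=1}^qf'(gz_l)\,dg\tag{3}$$
*for every $q$ and almost every $z\in K^q$. Then $\nu$ and $\nu'$ are congruent.*

Under (a), we obtain (3) by joining the points $z_l$ with a chain whose steps are shorter than $r$. The chain has $O(1/r)$ points. A frame of fixed size contains on the order of $r^{-d}$ blocks, so for $d\ge2$ it can read the entire chain.

---

**APPENDIX**

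## A. Weighted clouds

**Proof of Proposition 2.** Let $E$ be the sum of the pairwise distances in a sample $X_1,\dots,X_n$. By (1), it is a function of the unlabelled dendrogram. If the sample lies in a ball $B$ of radius $\varepsilon$, then $E\le n^2\varepsilon$. This in turn implies $\sum_j|X_j-X_i|\le2n\varepsilon$ for some $i$. The exponential Markov inequality under $\nu$ gives
$$\nu'(B)^n\le ne^{2n}\Big(\|f\|_\infty\int e^{-|u|/\varepsilon}du\Big)^{n-1}.$$
Taking $n$-th roots and letting $n\to\infty$ yields $\nu'(B)\le\mathrm{const}\cdot\varepsilon^d$. Thus $\nu'$ has a bounded density.

Ties now have probability zero under both measures. The labelled dendrograms are therefore exchangeable, and their laws also agree.

Split $|m|$ sample points into groups of sizes $m_i$, and choose a leader in each. It suffices to treat a bounded continuous $\psi$ that vanishes whenever an off-diagonal entry is below some $\varepsilon_0>0$. For $\varepsilon<\varepsilon_0$, apply $\psi$ to the submatrix indexed by the leaders. Multiply by the indicator that each group has joined by height $\varepsilon$, and call this statistic $\Psi_\varepsilon$.

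Write the points of group $i$ as $x_i+\varepsilon z_{il}$, with $z_{i1}=0$. If $\Psi_\varepsilon\ne0$, the groups are clusters. Then $z$ belongs to the set $Z$ of offsets for which every group has top height at most $1$. This set has positive volume, is bounded by (1), and does not depend on $f$.

For almost all $x$ and $z\in Z$, when $\varepsilon$ is small the groups form first and then follow the merges of $T_m(x)$. Dominated convergence and the continuity of translations in $L^1$ give
$$\varepsilon^{-d(|m|-k)}\,\mathbb E\Psi_\varepsilon\longrightarrow\operatorname{vol}(Z)\int\psi(T_m(x))\prod_if(x_i)^{m_i}dx.$$
The same holds for $f'$, and the left sides agree. ∎

The following lemma will separate the exponents from the weights.

**Lemma 1.** *Let $\Sigma\subset\mathbb N^n$ be closed under addition and span $\mathbb R^n$. Two Borel measures on $(0,M]^n$ coincide if they give equal finite integrals to every monomial $t^m$ with $m\in\Sigma$.*

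*Proof.* Multiply both measures by one such monomial. The resulting finite measures agree on the algebra spanned by $1$ and the $t^m$, $m\in\Sigma$. This algebra consists of bounded functions and generates the Borel sets, because the numbers $m\cdot\log t$ determine $t$ continuously. The monotone class theorem applies. ∎

## B. Construction of the frames

**Proof of Proposition 3.** The weights that pin a cloud $p$ form a cone. This cone is open: replacing $w$ by a nearby $\tilde w$ changes $E_w(x)-E_w(p)$ by $O(\|\tilde w-w\|\operatorname{dist}(x,p))$.

Let $p_1,\dots,p_{d+1}$ be a regular simplex of side $1$ centred at $0$. Its circumradius $R$ satisfies $R^2<1/2$. Every positive weight vector pins it, because
$$\operatorname{dist}(x,p)\le\mathrm{const}\cdot\max_{i<j}\big||x_i-x_j|-1\big|.$$
When the maximum is small, this follows from the smoothness of the square root of a positive definite Gram matrix. Otherwise it follows from $\operatorname{dist}(x,p)\le\operatorname{diam}x+1$.

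Suppose that $D_i=|y-p_i|\ge1$ for all $i\le d+1$. Averaging the squares gives $|y|^2\ge1-R^2>1/2$. Not all $D_i$ equal $1$, since only the origin is equidistant from the vertices. By compactness, there is $\gamma\in(0,1]$ such that, for all such $y$,
$$\sum_{i\le d+1}(D_i-1/D_i)\ge\gamma.$$

We add points one at a time. Assume that $p=(p_1,\dots,p_k)$ has $\operatorname{sep}(p)\ge1$ and is pinned by weights satisfying
$$w_i>1\quad(i\le d+1),\qquad\sum_{i>d+1}w_i|p_i|^2<\gamma.\tag{4}$$
Let
$$U(y)=\sum_iw_i|y-p_i|,\qquad\mathcal F_k=\{y:|y-p_i|\ge1\text{ for all }i\le k\}.$$
A *contact* of $y$ is an index $i$ with $|y-p_i|=1$.

*Step 1. If $y$ minimizes $U$ on $\mathcal F_k$, then no $v\ne0$ satisfies both $\langle\nabla U(y),v\rangle\le0$ and $\langle y-p_i,v\rangle\ge0$ for all contacts $i$.*

Suppose such a $v$ exists, with $|v|=1$. Put
$$D_i=|y-p_i|,\qquad\kappa=|y|^2+1-R^2,\qquad b_i=2\langle y-p_i,y\rangle.$$
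Then
$$\kappa-b_i=1-D_i^2+|p_i|^2-R^2.$$
Hence $b_i\le\kappa$ at every contact. Moreover, by (4),
$$\sum_i\frac{w_i}{D_i}(\kappa-b_i)\le-\sum_{i\le d+1}w_i\Big(D_i-\frac1{D_i}\Big)+\sum_{i>d+1}w_i|p_i|^2<0.$$
For $\beta$ slightly below $1/\kappa$, we therefore have $1-\beta b_i>0$ at every contact, while $\sum_iw_i(1-\beta b_i)/D_i<0$.

Along the curve $y_t=y+tv-\beta t^2y$,
$$|y_t-p_i|^2=D_i^2+2t\langle y-p_i,v\rangle+t^2(1-\beta b_i)+O(t^3).$$
Thus $y_t\in\mathcal F_k$ for small $t>0$. By concavity of the square root,
$$U(y_t)-U(y)\le t\langle\nabla U(y),v\rangle+\frac{t^2}2\sum_i\frac{w_i}{D_i}(1-\beta b_i)+O(t^3)<0.$$
This contradicts minimality.

*Step 2. The minimizer can be made unique.* By Step 1, the vectors $y-p_i$ at the contacts of a minimizer span $\mathbb R^d$. Only finitely many points have this property, since $d$ spheres with affinely independent centres meet in at most two points. These candidates do not depend on $w$, and they have distinct vectors of distances to the simplex. A small perturbation of $w$, preserving (4) and pinning, gives them distinct values of $U$. Let $p_{k+1}$ be the resulting unique minimizer.

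*Step 3. The enlarged cloud is pinned.* We claim that, for some $s\ge1$ and all $\delta\ge0$,
$$U(y)-U(p_{k+1})\ge|y-p_{k+1}|/s-s\delta\quad\text{whenever }\min_{i\le k}|y-p_i|\ge1-\delta.\tag{5}$$
Otherwise, choose counterexamples $(y_s,\delta_s)$ with $s\to\infty$. The $y_s$ are bounded, because $U$ grows linearly. As $U$ is Lipschitz, $s\delta_s<(|w|+1)|y_s-p_{k+1}|$. Every limit point of $y_s$ thus minimizes $U$ on $\mathcal F_k$, so $y_s\to p_{k+1}$. Since $\delta_s=o(|y_s-p_{k+1}|)$, any limit of the directions of $y_s-p_{k+1}$ contradicts Step 1.

Now let $\operatorname{sep}(x,y)\ge1$, where $x$ has $k$ points and $y$ is one further point. Apply an isometry so that $\max_i|x_i-p_i|=\delta:=\operatorname{dist}(x,p)$. By (5),
$$E_{(w,\eta)}(x,y)-E_{(w,\eta)}(p,p_{k+1})\ge c\delta+\eta\big(|y-p_{k+1}|/s-s\delta-|w|\delta\big).$$
For small $\eta>0$, the weights $(w,\eta)$ pin the enlarged cloud and satisfy (4). This completes the induction.

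*Step 4. Size and blocks.* By (4), $\sum_iw_i|p_i|\le2|w|$, so $U(y)/|w|$ is within $2$ of $|y|$. With $\varrho_k=\min_{\mathcal F_k}|y|$, it follows that $|p_{k+1}|\le\varrho_k+4$. The points are $1$-separated, so the nondecreasing sequence $\varrho_k$ tends to infinity. Stop at the first $k$ with $\varrho_k\ge\varrho$. The resulting cloud $P$ lies in the ball of radius $\varrho+4$ and comes within distance $1$ of every point of norm less than $\varrho$.

Let $Q$ be a polynomial of degree at most three, and let $B_t\subset B_{t+1}$ be concentric balls with $t\ge1$. Scaling and equivalence of norms give
$$\sup_{B_{t+1}}|\nabla Q|\le\frac{\mathrm{const}(d)}t\sup_{B_t}|Q|.$$
Fix $t>\mathrm{const}(d)$. If $B_t\subset B(0,\varrho)$ and $Q$ vanishes on $P\cap B_{t+1}$, the mean value theorem forces $Q=0$. Thus $P\cap B_{t+1}$ is a block. There are at least $c_d\varrho^d$ disjoint balls $B_{t+1}$ of this kind. ∎

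## C. Injectivity Proposition

**Proof of Proposition 4.**

*Step 1. Derivatives can be prescribed independently.* Let $\tau=d+d(d+1)/2$. Let $J(z,a)\in\mathbb R^\tau$ list the first and second partial derivatives of $|z-a|$ with respect to $z$. Each entry is $|z-a|$ times a rational function of $z$.

For $z\notin A$, the vectors $J(z,a)$ span $\mathbb R^\tau$ as $a$ ranges over any block. Indeed, a linear relation multiplied by $|z-a|^3$ has the form
$$\langle b,z-a\rangle|z-a|^2+\operatorname{tr}(S)|z-a|^2-(z-a)^{\mathsf T}S(z-a)=0,$$
with $S$ symmetric. This is a cubic in $a$, so it vanishes identically. Hence $b=0$ and $S=\operatorname{tr}(S)I$, which gives $S=0$ because $d\ge2$.

From each of the $n$ blocks, choose $\tau$ points that give a basis for some $z$. Consider the square matrix whose columns are $(J(y_1,a),\dots,J(y_n,a))$, with $a$ among the chosen points. Expand its determinant along the $n$ groups of rows.

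The terms correspond to ordered partitions $(B_1,\dots,B_n)$ of the chosen points. Each term is a rational function times $\prod_j\prod_{a\in B_j}|y_j-a|$. Different partitions give different products, and the partition by blocks has a nonzero coefficient. By (R), the determinant is nonzero on an open set $O\subset(\mathbb R^d\setminus A)^n$ of full measure.

Write $(\mathbb R^d)^n=V_1\oplus\dots\oplus V_n$. The Hessian of any $\lambda\cdot F$ is diagonal with respect to this decomposition. At a point of $O$, a suitable $\lambda\in\mathbb R^k$ produces any gradient together with any Hessian of that form. In particular, $F$ is an immersion on $O$.

*Step 2. Reduction to a local identity.* Choose a countable base of balls in $O$, on each of which some linear projection of $F$ is an analytic diffeomorphism onto an open set. It suffices to show that
$$\{y\in B:F(y)\in F(B')\}$$
is null for any two disjoint balls $B,B'$ of this base.

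Suppose it is not, and let $\pi$ be the projection for $B'$. The analytic map $\sigma=(\pi F|_{B'})^{-1}\pi F$ satisfies $F\circ\sigma=F$ on a set of positive measure. It therefore does so on a connected open subset of $B$.

*Step 3. The map $\sigma$ is the identity.* Put $y'=\sigma(y)$ and $M=d\sigma(y)$. The matrix $M$ is invertible because $F$ is an immersion. Given $u\in V_l$, choose $\lambda$ so that $\lambda\cdot F$ has gradient zero and Hessian $uu^{\mathsf T}$ at $y'$. Its Hessian at $y$ is then $(M^{\mathsf T}u)(M^{\mathsf T}u)^{\mathsf T}$. Consequently $M^{\mathsf T}u$ lies in a single $V_j$.

A real vector space is not a finite union of proper subspaces. So $M^{\mathsf T}$ maps each $V_l$ onto some $V_j$, by an invertible matrix $N$. Comparing gradients gives
$$m_j\frac{y_j-a}{|y_j-a|}=m_lN\frac{y'_l-a}{|y'_l-a|}\qquad(a\in A).\tag{6}$$
The quadratic identity $(y_j-a)\wedge N(y'_l-a)=0$ therefore holds on a block, and hence for all $a\in\mathbb R^d$. Its leading part, $a\wedge Na=0$, shows that $N$ is scalar. Then $y_j$, $y'_l$ and $a$ are collinear for every $a$, so $y_j=y'_l$.

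By continuity of $M$, the assignment $l\mapsto j$ is locally constant. Thus $\sigma$ permutes the points, and $N=I$. Now (6) gives $m_j=m_l$, so $j=l$. Hence $\sigma$ is the identity, contradicting $B\cap B'=\emptyset$. ∎

## D. Reading a cloud

**Proof of Proposition 5.** Let $w\in\mathbb N^k$ pin $A/r$, and let $\psi\ge0$ be continuous with compact support in $(3\Lambda,\infty)$. Put
$$S_\delta=\{x:\operatorname{sep}(x)\ge r,\ E_w(x)\le E_w(A)+\delta\}.$$
On this set $\operatorname{dist}(x,A)=O(\delta)$. We take $\delta$ so small that $\operatorname{diam}x<3\Lambda/2$ there. Let $h(x,y)$ be the weighted average distance between $x$ and $y$.

*Step 1. An observable statistic.* Give the cloud $(x,y)$ the weights $(Nw,m)$, with $N\in\mathbb N$. Consider the event that the last merge joins $x$ to $y$, that $x\in S_\delta$, and that all merges within $y$ have height below $r$. By (1), this event is determined by the dendrogram. We claim that, outside ties, its indicator times $\psi(\text{top height})$ equals
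$$\Theta(x,y)=1_{S_\delta}(x)\,\chi(x,y)\,\psi(h(x,y)).$$

On the event, the points of $x$ are still singletons during all merges within $y$. This forces $\chi=1$. Conversely, if $\Theta\ne0$, the definition of $\chi$ ensures that all of $y$ merges first. After that, clusters of $x$ are at mutual distance less than $3\Lambda/2$. Their distance from $y$ is at least $h-\operatorname{diam}x>3\Lambda/2$. So all of $x$ merges next, which proves the claim.

The function $\Theta$ does not depend on $N$. Apply Proposition 2 for all large $N$, and then Lemma 1 to the single variable $\prod_if(x_i)^{w_i}$. It follows that
$$\iint\Theta(x,y)\prod_i1_\Omega(x_i)\prod_jf(y_j)^{m_j}\,dx\,dy$$
is the same for $f$ and $f'$.

*Step 2. Fixing the frame.* By (2), the $G$-invariant function
$$H(x)=\int\chi(x,y)\,\psi(h(x,y))\,(C-C')(x,y)\,dy$$
has integral zero over $S_\delta\cap\{x_1=0\}$. This set has finite volume. Its volume is positive because a slight dilation of $A$ lies in the interior of $S_\delta$.

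For $x$ near $A$, the integrand is bounded and supported in a fixed bounded set of $y$. By (R), $\chi(x,y)\to\chi(A,y)$ for almost every $y$ as $x\to A$. Together with (C), this shows that $H$ is continuous at $A$. Letting $\delta\to0$ gives $H(A)=0$.

Define the signed measure $d\Delta=\chi(A,y)(C-C')(A,y)\,dy$, which does not depend on $w$. We have shown that
$$\int\psi(\bar w\cdot F)\,d\Delta=0,\qquad\bar w=w/|w|.\tag{7}$$
By linearity and continuity, (7) holds for all $\psi\in C_c^\infty(3\Lambda,\infty)$ and all $\bar w$ in a relatively open subset of $\{\sum_i\bar w_i=1\}$.

*Step 3. Varying the weights.* We differentiate in the direction $\bar w$, as in Strichartz's proof of the support theorem for the Radon transform [13]. Fix $\bar w$ in that open set, and write
$$h=\bar w\cdot F,\qquad Z=F-h\mathbf1.$$
Then $|Z_i|\le\Lambda$ and $\bar w\cdot Z=0$. Every linear form in $Z$ can thus be written as $v\cdot Z=v\cdot F$ with $\sum_iv_i=0$. Differentiating (7) $s$ times along $v$, and then polarizing, gives
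$$\int\psi^{(s)}(h)\,Q(Z)\,d\Delta=0$$
for every homogeneous polynomial $Q$ of degree $s$. Hence the image of $Q(Z)\Delta$ under $h$ has a polynomial density on $(3\Lambda,\infty)$.

We now eliminate these polynomials. Since $A$ contains a block, it has more than $d+1$ points. Choose $\lambda\ne0$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_ia_i=0$, and put $u=\lambda\cdot Z=\lambda\cdot F$.

Where $\chi=1$, the diameter of $y$ is bounded by (1), so $|y_j|=h+O(1)$. Therefore $|\Delta|(\{h\le t\})=O(t^d)$. Taylor's formula gives $u=O(1/h)$. It follows that $u^{d+1}\Delta$ has finite total variation.

A polynomial that is integrable on a half-line is zero. So, for every polynomial $Q$,
$$\int\psi(h)\,Q(Z)\,u^{d+1}\,d\Delta=0.$$
As $Z$ is bounded, the image of $u^{d+1}\Delta$ under $F$ vanishes on $\{h>3\Lambda\}$. By Proposition 4, $u^{d+1}\Delta$ itself vanishes there. Finally, $u\ne0$ almost everywhere by (R). Hence $\Delta=0$ on $\{h>3\Lambda\}$, which contains the set in the statement. ∎

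## E. Proof of the reconstruction theorem

**Proof of Proposition 6.** Let $\nu_g$ and $\nu'_g$ have densities $f\circ g$ and $f'\circ g$. Suppose that $\nu$ and $\nu'$ are not congruent. The set $\{\nu'_g:g\in G\}\cup\{0\}$ is vaguely compact and does not contain $\nu$. Hence there are $\theta\in(0,1)$ and finitely many $\phi_i\in C_c(\mathbb R^d)$, with $|\phi_i|\le1$, such that
$$\max_i|\nu'_g(\phi_i)-\nu(\phi_i)|\ge3\theta\quad\text{for every }g.$$

Take $\varepsilon=\theta^2/8$ and the corresponding $K$ and $\mathcal N$. Shrink $\mathcal N$ so that $\|f\circ g-f\|_1<\varepsilon$ and $\nu_g(K)>1-\varepsilon$ for $g\in\mathcal N$. The means of the $\phi_i$ under $\nu_g(\,\cdot\mid K)$ are then within $3\varepsilon<\theta$ of $\nu(\phi_i)$.

Let $B_q\subset K^q$ be the set where the empirical mean of each $\phi_i$ is within $2\theta$ of $\nu(\phi_i)$. By Hoeffding's inequality, for large $q$ and all $g\in\mathcal N$,
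$$\nu_g^{\otimes q}(B_q)\ge\tfrac12(1-\varepsilon)^q.$$
The same inequality gives, for all $g\in G$,
$$(\nu'_g)^{\otimes q}(B_q)\le\min\{2e^{-q\theta^2/2},\ \nu'_g(K)^2\}\le\sqrt2\,e^{-q\theta^2/4}\,\nu'_g(K).$$
Since $\int_G\nu'_g(K)\,dg=\operatorname{vol}(K)$, integrating (3) over $B_q$ yields $(1-\theta^2/8)^q=O(e^{-q\theta^2/4})$. This is false. ∎

**Proof of Theorem 1 under (a).** Translate $\nu$ so that $0\in\Omega$. The open set $\Omega\setminus\{0\}$ is connected. It therefore contains the compact closure of a connected open set $K$ with $\nu(K)>1-\varepsilon$. Choose a closed ball $B\subset\Omega$ of radius $b$ about $0$, disjoint from $\overline K$. Choose $\mathcal N$ so that $g(\overline K\cup B)\subset\Omega$ for all $g\in\mathcal N$.

Fix distinct $z_1,\dots,z_q\in K$. As $d\ge2$, they lie on a smooth embedded compact arc in $K$. For small $r$, place successive points $y_1,\dots,y_n$ along this arc, with $n=O(1/r)$, so that the lengths $|y_{j+1}-y_j|$ increase strictly within $(0.4r,0.5r)$. By smoothness and embeddedness, nonconsecutive points are more than $0.6r$ apart. Each $z_l$ is within $r$ of some $y_{j_l}$, and the indices $j_l$ are distinct.

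Take a frame $A$ of mesh $r$ with $\varrho=b/(20r)$. For small $r$, it lies within $b/10$ of the origin and contains at least $c_d\varrho^d\ge n$ disjoint blocks. Its distance from the arc is at least $0.9b$, which exceeds both $3\Lambda$ and $r$.

Let $\Sigma=\{m\in\mathbb N^n:m_{j+1}>Mm_j\text{ for all }j\}$, with $M$ large. For $m\in\Sigma$, average distances from the cluster $\{1,\dots,j\}$ are as close as we wish to distances from $y_j$. Average linkage therefore adds $y_2,y_3,\dots$ to $y_1$ in this order, at heights below $r$. Thus $\chi(A,\cdot)=1$ near $y$. Proposition 5 and (C) give $C(A,y)=C'(A,y)$ for every $m\in\Sigma$.

By Lemma 1, the image of the measure
$$\prod_i1_\Omega(ga_i)\prod_j1_\Omega(gy_j)\,dg$$
under $g\mapsto(f(gy_j))_{j\le n}$ is the same for $f$ and $f'$. Integrate the product of the coordinates $j_1,\dots,j_q$. For $f$, all the indicators equal $1$ on $\mathcal N$. For $f'$, they are at most $1$. Hence (3) holds at $(y_{j_1},\dots,y_{j_q})$.

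Neither $K$ nor $\mathcal N$ depends on $r$. Letting $r\to0$ and using the continuity of translations gives (3) at $z$. Proposition 6 completes the proof. ∎

**Proof of Theorem 1 under (b).** By (1), distances in a sample from $\nu'$ are bounded, so we may take $\Omega'$ bounded. Choose $c>0$ such that $\Omega_0=\{f=c\}$ has positive volume. Put $L=\log(f/c)$ on $\Omega$, and apply $L$ to clouds pointwise. Define $\Omega'_0$ and $L'$ with the same $c$.

For $\xi\in\mathbb N^s$, apply Proposition 2 to the large multiples of $\xi$, and then Lemma 1. This shows that the image of Lebesgue measure on $\Omega^s$ under
$$x\mapsto(\operatorname{sep}(x),\ E_\xi(x),\ \xi\cdot L(x))$$
is the same for $f$ and $f'$. By scaling and weak continuity, this holds for all real $\xi>0$.

Fix $n$ and distinct reals $m_1,\dots,m_n\ge1$. Fix a frame $A=rP$ with $n$ disjoint blocks, and let $w$ pin $P$. By Fubini's theorem, almost every $w$ has the following property for both densities: for almost every $g$ with $gA\subset\Omega$, the equality $w\cdot L(gA)=0$ implies $gA\subset\Omega_0$.

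Take such a $w$, let $\xi=(w,\eta m)$, and let $\psi\in C_c(\mathbb R)$. Integrate the statistic
$$1_{\{\operatorname{sep}\ge r\}}\,e^{-E_\xi/\eta}\,\psi(\xi\cdot L/\eta).$$
By (2), the result is the integral of $e^{-E_w(x)/\eta}H_\eta(x)$ over $\{x_1=0,\ \operatorname{sep}(x)\ge r\}$, where
$$H_\eta(x)=\int_{\operatorname{sep}(x,y)\ge r}e^{-\sum_{i,j}w_im_j|x_i-y_j|-\eta E_m(y)}\int_{g(x,y)\subset\Omega}\psi\Big(\frac{w\cdot L(gx)}\eta+m\cdot L(gy)\Big)dg\,dy.$$
These functions are $G$-invariant and uniformly bounded.

As $\eta\to0$, the normalized measure $e^{-E_w(x)/\eta}dx$ on that set concentrates on congruent copies of $A$, because $w$ pins $P$. As $x\to A$, the functions $1_\Omega(gx_i)$, $1_{\Omega_0}(gx_i)$ and $(L1_\Omega)(gx_i)$ converge in measure in $g$. By the choice of $w$, only the isometries with $gA\subset\Omega_0$ contribute in the joint limit.

Take this limit, and then let $\psi\ge0$ increase to the exponential function. We find that
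$$\int_{\operatorname{sep}(A,y)\ge r}e^{-|m|\,w\cdot F(y)}\Big(\int_G\prod_i1_{\Omega_0}(ga_i)\prod_jf(gy_j)^{m_j}dg\Big)dy$$
is the same for $f$ and $f'$.

These are Laplace transforms of compactly supported measures, and they agree for almost every $w$ in an open set. The measures therefore agree. By Proposition 4, so do the inner integrals, for almost every $y$ with $\operatorname{sep}(A,y)\ge r$.

Let $r\to0$ with $P$ fixed, and then let $m\to(1,\dots,1)$. By (C) and dominated convergence,
$$\int_G1_{\Omega_0}(gz)\prod_jf(gy_j)\,dg=\int_G1_{\Omega'_0}(gz)\prod_jf'(gy_j)\,dg$$
for $z=0$ and all $y$. Invariance extends this to all $z$. Now integrate in $z$. The case $n=1$ gives $\operatorname{vol}(\Omega_0)=\operatorname{vol}(\Omega'_0)$, and the general case then gives equality in (3) with $\mathcal N=G$. Proposition 6 applies. ∎

## F. Limits of reconstruction, and stratification

**Proof of Theorem 2.** In $\mathbb R^9=\mathbb C^4\times\mathbb R$, define
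$$a(\alpha,s)=\big(3e^{i\alpha},\tfrac12e^{2i\alpha},e^{i(\alpha+s)},0,0\big),\qquad b(\beta,s)=\big(3e^{i\beta},-\tfrac12e^{2i\beta},0,e^{i(\beta+s)},\sqrt{61}\big).$$
Let $\nu_\pm$ give masses $\frac1{10},\frac2{10},\frac3{10},\frac4{10}$ to the curves
$$a(\cdot,0),\qquad a(\cdot,\pi/2),\qquad b(\cdot,0),\qquad b(\cdot,\pm\pi/2),$$
with a uniform angle on each.

Distances among the $a$-points, and among the $b$-points, are at most $\sqrt{41}<8$. With $t=\cos(\alpha-\beta)$, the distances between the two parts satisfy
$$|a(\alpha,s)-b(\beta,s')|^2=18-18t+t^2+63=(9-t)^2.\tag{8}$$
The two parts of a sample therefore cluster separately. If both are present, they join at height $9-\operatorname{Re}(z_a\overline{z_b})$. Here $z_a$ and $z_b$ are the averages of $e^{i\alpha}$ and $e^{i\beta}$ over the respective parts.

Condition on the curve containing each sample point. Adding a common constant to the $b$-angles preserves their law and the distances within that part. So, given the two internal distance matrices and $|z_a|,|z_b|$, the top height has the law of $9-|z_a||z_b|\cos\vartheta$ with $\vartheta$ uniform.

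Negating the $b$-angles preserves their law and $|z_b|$. It also turns the internal distances for $\nu_+$ into those for $\nu_-$. The dendrogram laws thus coincide.

Suppose that an isometry maps $\nu_+$ to $\nu_-$. It sends each curve to the curve of the same mass. By (8), an $a$-point and a $b$-point are at distance $8$ exactly when their angles agree. The isometry therefore acts on all four curves by one map of the angle. This map preserves $\cos(\alpha-\beta)$, so it has the form $\alpha\mapsto\pm\alpha+\mathrm{const}$.

Now $|a(\alpha,0)-a(\alpha',\pi/2)|^2$ is an even function of $\alpha'-\alpha$ plus $2\sin(\alpha'-\alpha)$. This forces the sign $+$. On the $b$-curves, the corresponding sine term has opposite signs for $\nu_+$ and $\nu_-$. This forces the sign $-$, a contradiction. ∎

**Proof of Proposition 1.** Let $\vartheta$ be the polar angle in the first two coordinates. On the open unit ball, take
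$$f_\phi=c\,\big(3+\cos\vartheta+\cos(N\vartheta+\phi)\big).$$
The normalizing constant $c$ does not depend on $\phi$. The densities $f_0$ and $f_\pi$ have different essential suprema, so they are not congruent.

Average $\prod_{j\le n}f_\phi(x_j)$ over simultaneous rotations in $\vartheta$. The surviving Fourier terms have frequencies in $\{0,\pm1,\pm N\}$ that sum to zero. Such a term depends on $\phi$ only if $N$ and $-N$ occur unequally often, which requires at least $N+1$ factors. For $n\le N$, even the distance matrices therefore have the same law. ∎

**Proof of Corollary 1.** There are countably many tree shapes, each parametrized continuously and injectively by its heights, up to symmetries of the shape. A regular metric is thus separable. By the Lusin–Souslin theorem [14, Theorem 15.1], it has the same Borel sets as the matrix representation.

On a separable metric space, empirical measures converge almost surely in bounded-Lipschitz distance [15, Theorems 11.3.3 and 11.4.1]. The limit in the statement is therefore the distance between the two population laws. A dendrogram determines its number of leaves, so this distance vanishes exactly when $\mathcal D_n(\nu)=\mathcal D_n(\nu')$ for every $n$ of positive probability. By Theorem 1, this is equivalent to congruence. ∎
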